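# A Short Proof of the Local Convergence of $f$-EBM

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-EBM algorithm of Yu, Song, Song and Ermon (2020) fits an energy-based model by gradient descent-ascent on a variational bound for an $f$-divergence. Their main theorem gives local exponential stability, with explicit bounds on the eigenvalues of the Jacobian. In this paper, we prove the whole theorem from two identities. The first writes the objective, to second order, as a difference of two squares, and yields all blocks of the Jacobian at once. The second is a scalar relation for eigenvectors, and yields both eigenvalue bounds. We also observe that the original rank assumption forces the energy function to have a single parameter, and that our proof extends to any number of parameters.

## 1. Introduction

Energy-based models (EBMs) specify a density only up to normalization, which makes most divergences hard to optimize. Yu et al. (2020) addressed this with a minimax game between the energy and an auxiliary function. Their main result, Theorem 5 of that paper, shows that the gradient dynamics of the game converge exponentially fast near a realizable equilibrium.

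Their proof has two long parts. One computes the Jacobian block by block, using third derivatives of $f$ and derivatives of its Fenchel conjugate. The other bounds the spectrum through four real eigenvector equations, an auxiliary lemma on quadratic forms, and a quadratic inequality for the eigenvalue.

In this paper, we replace the first part by completing a square, and the second by one identity and one linear inequality. The hypotheses are those used in the original proof, and all conclusions are recovered, including the strict inequality for real eigenvalues. We use no lemma of Yu et al. and no external eigenvalue bound. The only other ingredient is the classical linearization principle, whose short proof we include.

## 2. Preliminaries

### 2.1 The $f$-EBM Game

Let $p$ be the data density on $\mathcal X$. The model is
$$q_\theta(x)=e^{-E_\theta(x)}/Z_\theta,\qquad Z_\theta=\int e^{-E_\theta(x)}\,dx,\qquad \theta\in\mathbb R^m,$$
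and the auxiliary function is $H_\omega:\mathcal X\to\mathbb R$, with $\omega\in\mathbb R^n$. Let $f$ be strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=0$ and conjugate $f^*(y)=\sup_t\,(ty-f(t))$.

Write $\phi=(\theta,\omega)$ and $s=e^{H_\omega+E_\theta}$. The objective is $V(\phi)=\int v(x;\phi)\,dx$, where
$$v=p\,f'(s)-q_\theta\big[f^*(f'(s))-f^*(f'(1))\big].\tag{1}$$
The training dynamics are
$$\dot\theta=-\nabla_\theta V,\qquad \dot\omega=\nabla_\omega V.\tag{2}$$

### 2.2 Notation and Assumptions

Fix $\phi^*=(\theta^*,\omega^*)$. Let $g=\nabla_\theta E_\theta|_{\theta^*}$ and $h=\nabla_\omega H_\omega|_{\omega^*}$, with finite second moments under $p$ and means $\mu_E=\mathbb E_p[g]$ and $\mu_H=\mathbb E_p[h]$. The matrices that Yu et al. call $K_{EE}$, $K_{EH}$ and $K_{HH}$ are, respectively,
$$S=\mathbb E_p[gg^\top]-2\mu_E\mu_E^\top,\qquad P=\mu_E\mu_H^\top,\qquad Q=\mathbb E_p[hh^\top].$$
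We also use
$$F=\operatorname{Cov}_p(g)=S+\mu_E\mu_E^\top .$$
The following are Assumptions 4–6 of Yu et al.

**Assumption 1 (Realizability).** On the support of $p$, we have $q_{\theta^*}=p$ and $H_{\omega^*}=\log(pZ_{\theta^*})$.

**Assumption 2.** $S\succeq0$.

**Assumption 3.** $Q$ and $P^\top$ have full column rank. Equivalently, $Q\succ0$ and $PP^\top\succ0$.

Since $q_{\theta^*}$ is positive and both densities integrate to one, the equalities in Assumption 1 hold almost everywhere on $\mathcal X$.

**Regularity.** Throughout, we use the following conditions, on which the original proof also relies.

- Near $\phi^*$, the functions $E_\theta$, $H_\omega$ and $Z_\theta$ are differentiable in the parameters, $v$ is twice differentiable in them, and $V$ is $C^2$.
- The derivatives $\nabla Z_\theta$, $\nabla V$ and $\nabla^2V$ may be taken under the integral sign.
- The number $c:=f''(1)$ exists and is positive.

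Positivity of $c$ does not follow from strict convexity, as $f(t)=(t-1)^4$ shows. It is implicit in the original statement, whose bounds are multiples of $f''(1)$ and are asserted to be negative.

## 3. Method

### 3.1 Challenges of Direct Differentiation

The parameter $\theta$ enters (1) through both $q_\theta$ and $s$. Differentiating twice therefore produces many terms: the original computation has fourteen integrals across three blocks. They involve $f'''$, $\nabla^2E_\theta$, $\nabla^2H_\omega$ and $\nabla^2q_\theta$, none of which survives in the answer. We choose variables in which these terms never arise.

### 3.2 A Difference of Two Squares

The variables are the true density ratio $r=p/q_\theta$ and its estimate $s$. Both equal $1$ at $\phi^*$. As a function of these variables, $v/q_\theta$ is, up to a constant, the tangent line to $f$ at $s$, evaluated at $r$. For the parabola $(t-1)^2$, this tangent value is
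$$(s-1)^2+2(s-1)(r-s)=(r-1)^2-(s-r)^2.\tag{3}$$
The first square on the right is the error of the model, and the second is the error of the ratio estimate. To know these squares to second order, it suffices to know $r$ and $s$ to first order. This gives the Jacobian formula of Yu et al. (2020, Theorem 4).

**Theorem 1.** *Under Assumption 1, $\nabla V(\phi^*)=0$, and for every $\delta=(\xi,\eta)\in\mathbb R^m\times\mathbb R^n$,*
$$\delta^\top\nabla^2V(\phi^*)\,\delta=c\Big(\xi^\top F\xi-\mathbb E_p\big[(\xi^\top\mu_E+\eta^\top h)^2\big]\Big).\tag{4}$$
*Consequently, the Jacobian of (2) at $\phi^*$ is*
$$J=-c\begin{bmatrix}S&-P\\P^\top&Q\end{bmatrix}.\tag{5}$$

*Proof.* See Appendix A.

## 4. Theoretical Analysis

We can now state the main theorem. The proofs for this section are in Appendix B.

**Theorem 2 (Yu et al., 2020, Theorem 5).** *Under Assumptions 1–3, $\phi^*$ is a locally exponentially stable equilibrium of (2). Put $L=\max\{\lambda_{\max}(S),\lambda_{\max}(Q)\}$. Every eigenvalue $\lambda$ of $J$ satisfies the following.*

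- *If $\operatorname{Im}\lambda=0$, then*
$$\lambda<-c\,\frac{\lambda_{\min}(Q)\,\lambda_{\min}(PP^\top)}{\lambda_{\min}(Q)\,L+\lambda_{\min}(PP^\top)}<0.\tag{6}$$
- *If $\operatorname{Im}\lambda\ne0$, then*
$$\operatorname{Re}\lambda\le-\frac c2\big(\lambda_{\min}(S)+\lambda_{\min}(Q)\big)<0.\tag{7}$$

*These eigenvalues control the rate: for each $0<\gamma<-\max_\lambda\operatorname{Re}\lambda$ there is a constant $C$ such that $\|\phi_t-\phi^*\|\le Ce^{-\gamma t}\|\phi_0-\phi^*\|$ for all $t\ge 0$, whenever $\phi_0$ is close enough to $\phi^*$.*

Assumption 3 is more restrictive than it looks. The matrix $P=\mu_E\mu_H^\top$ has rank at most one, so $PP^\top\succ0$ forces $m=1$. Our proof also works under a weaker condition, stated in terms of the Fisher information $F$ of the model.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that $Q\succ0$, $F\succ0$ and $\mu_H\neq0$. Then, for any $m$, Theorem 2 holds with (6) replaced by*
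$$\lambda\le-c\,\min\Big\{\lambda_{\min}(Q),\ \frac{\|\mu_H\|^2}{\lambda_{\max}(Q)}\,\lambda_{\min}(F)\Big\}<0.$$

**Example 1.** Take $f(t)=t\log t$, Gaussian data with variance $\sigma_*^2$, and the energy $E_{\mu,\sigma}(x)=(x-\mu)^2/(2\sigma^2)$ considered by Yu et al. Let $H_\omega(x)=\omega_0+\omega_1x+\omega_2x^2$. Assumption 1 holds at the true mean and variance, with $H_{\omega^*}=-E_{\theta^*}$. Assumption 3 fails because $m=2$. However, $S=\sigma_*^{-2}I$ and $F=\sigma_*^{-2}\operatorname{diag}(1,2)$, while $h=(1,x,x^2)^\top$ gives $Q\succ0$ and $\mu_H\ne0$. Thus Corollary 1 applies.

## 5. Related Work

The variational bound behind (1) is due to Nguyen et al. (2010), and Nowozin et al. (2016) used it for adversarial training. Shannon (2020) presents it through tangent lines, a viewpoint we adopt. He also records the classical fact that $f$-divergences between nearby distributions agree to second order, up to the factor $f''(1)$. That expansion accounts for the first square in (3). The second square is the quadratic part of the Bregman gap between $f$ and its tangent, and keeping it gives the full Jacobian of the game.

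Yu et al. (2020) follow the strategy that Nagarajan and Kolter (2017) developed for GANs, and extend their Lemma G.2 from $S=0$ to $S\succeq0$. Mescheder et al. (2018) prove a qualitative version of this extension. The real and imaginary parts of our identity (9) appear as separate computations in Nagarajan and Kolter and in Yu et al.

The matrix bounds themselves are not new. Estimates of the form (7) are known for saddle point matrices (Benzi and Simoncini, 2006). For real eigenvalues, Zhang et al. (2022) give a bound with the same minimum form that we reach on the way to (6), and Li et al. (2022) give one in terms of a Schur complement. Our derivation treats both cases with a single identity and needs no matrix inverse, determinant or Schur complement. These works do not compute the $f$-EBM Jacobian, and we know of no complete proof of Theorem 2 other than the original one.

## 6. Discussion and Future Work

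Near a realizable equilibrium, the $f$-EBM objective is, up to constants, a squared model error minus a squared estimation error. This explains why the divergence affects the linearized dynamics only through the time scale $f''(1)$. Like the original theorem, our results concern continuous-time dynamics with exact expectations. Under model misspecification, $r$ is no longer identically $1$ at equilibrium, and it would be interesting to find a similarly short analysis of that case.

## Appendix A. Proof of Theorem 1

The concave function $t\mapsto tf'(s)-f(t)$ is stationary at $t=s$, so $f^*(f'(s))=sf'(s)-f(s)$. With $f_0(t)=f(t)-f'(1)(t-1)$ and $r=p/q_\theta$, equation (1) becomes
$$v=pf'(1)+q_\theta\big[f_0(s)+f_0'(s)(r-s)\big].$$

Fix $x$ at which Assumption 1 holds, and let $\phi=\phi^*+\delta$ with $\delta=(\xi,\eta)\to0$. At $\phi^*$ we have $r=s=1$ and $\nabla_\theta\log Z_\theta=-\mu_E$. Hence
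$$r-1=\xi^\top(g-\mu_E)+o(\|\delta\|),\qquad s-1=\xi^\top g+\eta^\top h+o(\|\delta\|).$$
Moreover,
$$f_0(s)=\tfrac c2(s-1)^2+o(\|\delta\|^2),\qquad f_0'(s)=c(s-1)+o(\|\delta\|),\qquad q_\theta=p+o(1).$$
Substituting and applying (3), we get
$$v=pf'(1)+\frac c2\,p\Big[\big(\xi^\top(g-\mu_E)\big)^2-\big(\xi^\top\mu_E+\eta^\top h\big)^2\Big]+o(\|\delta\|^2).$$

By uniqueness of Taylor coefficients, this identifies the gradient and Hessian of $v(x;\cdot)$ at $\phi^*$. Integrating those derivatives over $x$ gives $\nabla V(\phi^*)=0$ and (4).

Since $F-\mu_E\mu_E^\top=S$, the right side of (4) equals $c(\xi^\top S\xi-2\xi^\top P\eta-\eta^\top Q\eta)$. This determines the symmetric matrix $\nabla^2V(\phi^*)$. Negating its first block row, as (2) prescribes, gives (5). $\square$

## Appendix B. Proof of Local Convergence

### B.1 Linearization

We use the following form of Lyapunov's linearization principle (see Khalil, 1996).

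**Lemma 1.** *Let $w$ be a $C^1$ vector field near $0$, with $w(0)=0$ and Jacobian $J$ at $0$. Suppose that all eigenvalues of $J$ have real part less than $-\gamma<0$. Then there is a constant $C$ such that solutions of $\dot\delta=w(\delta)$ starting close enough to $0$ satisfy $\|\delta_t\|\le Ce^{-\gamma t}\|\delta_0\|$ for all $t\ge0$.*

*Proof.* Put $M=J+\gamma I$. The matrix $X=\int_0^\infty e^{tM^\top}e^{tM}dt$ is positive definite and satisfies $M^\top X+XM=-I$. For $W=\delta^\top X\delta$, we get
$$\dot W=-2\gamma W-\|\delta\|^2+o(\|\delta\|^2)\le-2\gamma W$$
on a small sublevel set of $W$. Solutions starting in this set remain there and satisfy $W_t\le e^{-2\gamma t}W_0$. $\square$

### B.2 Proof of Theorem 2

By Theorem 1 and Lemma 1, it suffices to prove (6) and (7). Write $\lambda=-cz$, and let $(a,b)\ne0$ be a corresponding complex eigenvector of $J$. By (5),
$$za=Sa-Pb,\qquad zb=P^\top a+Qb.\tag{8}$$
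Let $\dagger$ denote the conjugate transpose. Multiply the two equations by $a^\dagger$ and $b^\dagger$ respectively, conjugate the second, and add. The terms containing $P$ cancel, leaving
$$z\|a\|^2+\bar z\|b\|^2=a^\dagger Sa+b^\dagger Qb\ \ge0.\tag{9}$$

**Non-real $z$.** The imaginary part of (9) gives $\|a\|=\|b\|$, so we may scale both norms to $1$. Then (9) gives $2\operatorname{Re}z\ge\lambda_{\min}(S)+\lambda_{\min}(Q)$, which is (7).

**Real $z$.** By (9), $z\ge0$. Suppose that $z<\lambda_{\min}(Q)$. Then $D=Q-zI$ has its eigenvalues in $(0,\lambda_{\max}(Q)]$, and (8) gives $P^\top a=-Db$. In particular $a\neq0$, since otherwise $b=0$ too. Scale so that $\|a\|=1$. Using $D^2\preceq\lambda_{\max}(Q)D$ and then (9),
$$\|P^\top a\|^2=b^\dagger D^2b\le\lambda_{\max}(Q)\,b^\dagger Db=\lambda_{\max}(Q)\,\big(z-a^\dagger Sa\big).\tag{10}$$
Thus $\lambda_{\min}(PP^\top)\le Lz$.

Put $\alpha=\lambda_{\min}(Q)>0$ and $\beta=\lambda_{\min}(PP^\top)/L>0$. We have shown that every real $z$ satisfies
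$$z\ge\min\{\alpha,\beta\}>\frac{\alpha\beta}{\alpha+\beta},$$
which is (6). $\square$

### B.3 Proof of Corollary 1

The derivations of (7) and (10) did not use the rank of $P$. Let $\tau=\|\mu_H\|^2/\lambda_{\max}(Q)$. Since $Q\succeq\mu_H\mu_H^\top$ and $\mu_H\neq0$, we have $0<\tau\le1$. For real $z<\lambda_{\min}(Q)$, substituting $PP^\top=\|\mu_H\|^2(F-S)$ into (10) gives
$$z\ge a^\dagger\big((1-\tau)S+\tau F\big)a\ge\tau\,\lambda_{\min}(F)>0.$$
This proves the bound for real eigenvalues, and Lemma 1 gives stability and the rate. $\square$
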